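# Overtaking in a Straight Virtual Tube: A Sharp Fleet-Size Threshold for Stable Roadblocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The virtual tube controller of Quan et al. brings every UAV to the finishing line, and in experiments fast UAVs overtake slow ones. This paper asks when overtaking is guaranteed. The cruise phase is studied in an infinitely long straight planar tube, with sufficiently small barrier parameters. From every initial state, the fleet splits into platoons, each flying at the maximum speed of its slowest member. Let

$$M^*=\left\lfloor \frac{2(r_{\rm t}-r_{\rm a})}{r_{\rm a}+r_{\rm s}}\right\rfloor+2,$$

where $r_{\rm t}$, $r_{\rm a}$ and $r_{\rm s}$ are the tube half-width, avoidance radius and safety radius. Fewer than $M^*$ UAVs cannot form a stable roadblock. In such a fleet, every UAV tends to its own maximum speed from almost every initial state, provided that these speeds are distinct or the cubic bump function of the controller is replaced by a quartic one. The threshold is sharp: $M^*-1$ equally slow UAVs can stably hold a faster one forever if the speed difference is small relative to the barrier gains. In wide tubes, with the cubic bump, $2M^*-1$ UAVs can form a stable roadblock for an open set of speeds.

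**Index Terms.** Virtual tube, UAVs, overtaking, control saturation, platoon, stability.

## I. Introduction

Low-altitude airways will be shared by UAVs with different cruise speeds. The flight time of a fast UAV on a long route then depends on whether it can get past the slow ones.

Quan et al. [1] model an airway as a *virtual tube*. They design a saturated distributed controller and prove that all UAVs pass without conflict. Overtaking is observed in their experiments, but it is not part of their theorem. Later work treats curved tubes [2] and connected quadrangles [3], with different maximum speeds in the simulations. Congestion is addressed by density feedback in [4], for a common maximum speed. A proof of passing does not settle overtaking, since a UAV held behind slower traffic still arrives.

Related effects are known in physics. Platoons form behind slow particles on a single lane, where overtaking is forbidden [5]. Planar simulations with two desired speeds show the formation of lanes [6]. Grains form static arches at an outlet [7]. In the present problem the tube has no bottleneck, its walls exert no friction, and an obstruction has to move with the traffic. To the best of our knowledge, no overtaking criterion has been proved for a virtual tube controller.

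Two difficulties arise.

- The Lyapunov-like function of [1] does not determine cruise speeds. Groups may split and merge, so no single moving frame is available in advance.
- Saturation is known to preserve the convergence of gradient laws to rest [8]. In cruise it has a further effect. A UAV at full speed absorbs any forward push, and this can stabilize a formation that would otherwise buckle.

For the cruise model of Section II, the following results are obtained.

- *Platoons.* Every fleet splits into platoons, each moving at its least maximum speed with bounded delay (Theorem 1).
- *Overtaking.* Fewer than $M^*$ UAVs cannot form a stable roadblock. With distinct speeds or a quartic bump, they overtake from almost every initial state (Theorem 2).
- *Sharpness.* In every tube, $M^*$ UAVs with suitable speeds can form a stable roadblock (Theorem 3). Hence no lane number guarantees overtaking for all fleets.
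- *Robustness.* With the original cubic bump and a wide tube, $2M^*-1$ UAVs can do so for an open set of speeds (Theorem 4).

Section II formulates the problems, and Section III gives the basic estimates. Overtaking is treated in Section IV and roadblocks in Section V. Sections VI and VII contain examples and conclusions. Three proofs are deferred to Section VIII.

## II. Problem Formulation

### A. UAV Control Model

As in [1], there are $M$ UAVs with $\dot{\mathbf p}_i=\mathbf v_i$ and $\dot{\mathbf v}_i=-l_i(\mathbf v_i-\mathbf v_{{\rm c},i})$, where $l_i>0$. The filtered position $\xi_i=\mathbf p_i+\mathbf v_i/l_i=(x_i,y_i)$ satisfies $\dot\xi_i=\mathbf v_{{\rm c},i}$. The tube is $|y|\le r_{\rm t}$, with direction $e=(1,0)$ and $r_{\rm t}>r_{\rm a}>r_{\rm s}>0$. The maximum speed of UAV $i$ is $u_i>0$. Put

$$R=r_{\rm a}+r_{\rm s},\qquad a=r_{\rm t}-r_{\rm a},\qquad d_{ij}=|\xi_i-\xi_j|.$$

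Then $n<M^*$ if and only if $(n-1)R\le 2a$. A *state* is a list of $M$ distinct filtered positions.

Let $\phi$ and $w$ be the barrier functions given below, and define

$$W=\sum_{i<j}\phi(d_{ij})+\sum_i w(y_i),\qquad F_i=-\nabla_{\xi_i}W,\qquad g_i=u_ie+F_i.$$

The line approaching term of [1], with gain $k_1$, is the constant drive $u_ie$ until the UAV is within $u_i/k_1$ of the finishing line. The closed loop in cruise is therefore

$$\dot\xi_i={\rm sat}(g_i,u_i)=\kappa_ig_i,\qquad \kappa_i=\min\{1,u_i/|g_i|\}.\tag{1}$$

We study (1) for all $t\ge0$. It describes a finite tube exactly until the first UAV enters that final stretch.

### B. Barrier Functions

The barriers of [1] are

$$\phi(d)=\frac{k_2\,\sigma(d,2r_{\rm s},R)}{(1+\epsilon_{\rm m})d-2r_{\rm s}\,s\big(\frac{d}{2r_{\rm s}}\big)},\qquad
w(y)=\frac{k_3\,\sigma(r_{\rm t}-|y|,r_{\rm s},r_{\rm a})}{r_{\rm t}-r_{\rm s}-|y|\,s\big(\frac{r_{\rm t}-r_{\rm s}}{|y|+\epsilon_{\rm t}}\big)},$$

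with gains $k_2,k_3>0$. The function $s$ is concave and nondecreasing with Lipschitz derivative. It satisfies $s(x)=x$ for $x\le1-\epsilon_{\rm s}$ and $s(x)=1$ for $x\ge1+\epsilon_{\rm s}$. The bump function is

$$\sigma(x,d_1,d_2)=(1-\chi)^{p+1}\big(1+(p+1)\chi\big),$$

where $\chi$ is $(x-d_1)/(d_2-d_1)$ clipped to $[0,1]$. The case $p=1$ is the cubic of [1], and $p=2$ is a quartic variant. Both are allowed unless stated otherwise. Write $f=-\phi'$.

**Proposition 1.** Given $\Lambda>0$, the following hold for sufficiently small $\epsilon_{\rm m},\epsilon_{\rm s},\epsilon_{\rm t}>0$, with $d_0=2r_{\rm s}(1+\epsilon_{\rm s})$.

(i) The functions $f$ and $w'$ are locally Lipschitz. One has $f>0$ on $(0,R)$, $\phi=0$ on $[R,\infty)$, $w=0$ on $[-a,a]$, and $w'>0$ on $(a,\infty)$. Both $\phi(d)$ and $d\,f(d)$ tend to infinity as $d\to0$.

(ii) On $(d_0,R)$, $\phi$ is smooth and $\phi''>0$. On $(0,d_0]$, $f>\Lambda$.

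(iii) For $d\le R$ near $R$ and $y\ge a$ near $a$,
$$f(d)=(R-d)^p\tilde f(d),\qquad w'(y)=(y-a)^p\tilde w(y),$$
where $\tilde f$ and $\tilde w$ are smooth and positive on neighborhoods of $R$ and $a$.

*Proof.* See Appendix. $\square$

**Assumption 1.** Properties (i)–(iii) hold with some $\Lambda>\sum_i(u_i-\min_ju_j)$.

This assumption is in force throughout.

### C. Overtaking and Roadblock Problems

A *link* is a pair with $d_{ij}<R$. A group $S$ is *isolated* if no link joins it to its complement. It then obeys (1) by itself.

For an isolated group, put $c=\min_{i\in S}u_i$. Its *moving frame* has coordinates $X_i=x_i-ct$ and $y_i$. A member is *slow* if $u_i=c$ and *fast* otherwise. For a slow member, $X_i$ is nonincreasing.

A *convoy* is an equilibrium in the moving frame. By (1), this means

$$F_{i,y}=0\ \ (\text{all }i),\qquad F_{i,x}=c-u_i\ \ (i\text{ fast}),\qquad F_{i,x}\ge0\ \ (i\text{ slow}).\tag{2}$$

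A convoy is *blocked* if it contains a fast UAV. A *stable roadblock* is a blocked convoy that is Lyapunov stable in the moving frame.

- **Overtaking problem.** Determine the limiting speeds of (1), and decide when every UAV tends to its own maximum speed.
- **Roadblock problem.** Find the least number of UAVs that can form a stable roadblock.

**Remark 1.** The difference $\mathbf p_i-\xi_i$ is bounded, and $\dot\xi_i\to ce$ implies $\mathbf v_i\to ce$. Conclusions about limiting speeds therefore hold for the physical UAVs too.

## III. Preliminaries

Ordered coordinates, maxima and minima of finitely many Lipschitz functions are Lipschitz. At almost every time, they have the derivative of any term that attains them. Their derivatives are understood in this sense.

### A. Uniform Bounds

**Lemma 1.** Every solution exists for all $t\ge0$. Along it, $W$ is bounded by a constant $\bar W$, the $y_i$ and $F_i$ are bounded, and the $d_{ij}$ and $\kappa_i$ are bounded away from zero.

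*Proof.* Order the lateral coordinates increasingly and let $Y=\max_k(y_{(k)}-kR)$. At a maximizing rank $k$, every UAV of lower rank is at least $R$ lower. If $Y>0$, neither another UAV nor a wall pushes the UAV of rank $k$ upward, so $\dot Y\le0$. Thus the $y_i$ are bounded above, and by symmetry below.

Next,

$$F_i\cdot\dot\xi_i\ge(|g_i|-u_i)|\dot\xi_i|\ge u_i(|g_i|-u_i)\ge u_i|F_i|-2u_i^2.$$

Hence $\dot W=-\sum F_i\cdot\dot\xi_i<0$ whenever $\max|F_i|$ is sufficiently large.

Suppose the least pair distance is $d<R$. Let $C$ be the component of the link graph containing that pair, and fix $i_0\in C$. The pair forces satisfy

$$\sum_{i\in C}F_i^{\rm pair}\cdot(\xi_i-\xi_{i_0})=\sum_{i<j,\ i,j\in C}d_{ij}f(d_{ij})\ge d\,f(d).$$

Since $|\xi_i-\xi_{i_0}|\le MR$ and the wall forces are bounded, $\max|F_i|\to\infty$ as $d\to0$. As the $y_i$ are bounded, large $W$ forces small $d$, and hence $\dot W<0$. So $W$ is bounded. The remaining bounds and global existence follow. $\square$

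### B. Two Lyapunov-Like Functions

In this subsection $c$ may be any number in $(0,\min_Su_i]$, and $X_i=x_i-ct$. Let $W_S$ be the part of $W$ involving only $S$, and define

$$\Phi=W_S-\sum_{i\in S}(u_i-c)X_i.$$

**Lemma 2.** Suppose that $S$ is isolated on $[t_0,t_1]$. Then

$$\dot\Phi\le-\sum_{i\in S}|\dot\xi_i-ce|^2,\tag{3}$$

$$\max_SX_i(t_1)\ge\min_SX_i(t_0)-D_0,\qquad D_0=\frac{\bar W}{2c}.\tag{4}$$

If $S$ stays isolated forever and its $X_i$ are bounded, then $\dot\xi_i\to ce$ for all $i\in S$.

*Proof.* Since $\sum_SF_{i,x}=0$,
$$\dot\Phi=-\sum_S(g_i-ce)\cdot(\dot\xi_i-ce).$$
The vector $\dot\xi_i$ is the projection of $g_i$ onto a disc containing $ce$. Thus $(g_i-\dot\xi_i)\cdot(\dot\xi_i-ce)\ge0$, which gives (3).

Order $S$ from front to back and let
$$\Psi=\min_k\big(X_{(k)}+(k-1)R\big).$$
Then $\min_SX_i\le\Psi\le\max_SX_i$. A UAV $i$ of minimizing rank has no link to a UAV ahead. So $F_{i,x}\ge0$ and $|\dot\xi_i|=u_i\ge c$. It follows that $|\dot\xi_i-ce|^2\ge-2c\dot X_i$, and (3) gives $2c\dot\Psi\ge\dot\Phi$. Therefore
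$$2c\Psi+\sum_S(u_i-c)X_i-W_S$$
is nondecreasing. Dividing by $2c+\sum_S(u_i-c)$ gives (4).

If the $X_i$ are bounded, the right side of (3) is integrable. It is uniformly continuous by Lemma 1, so it tends to zero. $\square$

Inequality (4) concerns a whole group. It can be strengthened to each member.

**Lemma 3.** There is a constant $D$, depending only on $M,R,c,\bar W$, such that $X_i(t_1)\ge X_i(t_0)-D$ whenever $i\in S$ and $S$ is isolated on $[t_0,t_1]$.

*Proof.* See Appendix. $\square$

## IV. Overtaking Problem

### A. Formation of Platoons

**Theorem 1.** Under Assumption 1, every solution of (1) determines a partition of the fleet into *platoons* with different speeds. Each platoon $S$ is isolated after a finite time. With $c=\min_Su_i$, its members satisfy

$$x_i(t)=ct+O(1),\qquad \dot\xi_i(t)\to ce.$$

*Proof.* Take $c=\min_iu_i$. By Lemma 3 for the whole fleet, each $X_i$ is bounded or tends to $+\infty$. Let $S$ consist of the bounded ones. It contains every UAV with $u_i=c$, because $X_i$ is then nonincreasing. Eventually $S$ and its complement are isolated, and Lemma 2 gives $\dot\xi_i\to ce$ on $S$. Repeat the argument for the complement, whose least maximum speed is larger. $\square$

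A UAV is *held* if its platoon is slower than its own maximum speed. If no UAV is held, then $x_i-x_j\to+\infty$ whenever $u_i>u_j$.

### B. Groups That Cannot Span the Tube

**Lemma 4.** Consider $n<M^*$ UAVs flying alone.

(i) In every convoy, $|y_i|\le a$, and every link is parallel to $e$ and longer than $d_0$. Each fast UAV is joined to a slow one by a path of links.

(ii) If $\xi^*$ is a convoy and $\xi'$ is a sufficiently close convoy, then

$$\Phi(\xi')-\Phi(\xi^*)\ge-\sum_{i\text{ slow}}F_{i,x}(\xi^*)\,(X_i'-X_i^*).\tag{5}$$

Equality requires every link of $\xi^*$ to have the same length in $\xi'$.

(iii) Every solution that is bounded in the moving frame converges to a convoy.

*Proof.* At each time, label the UAVs so that $y_1\le\dots\le y_n$. Put $b_{ij}=f(d_{ij})/d_{ij}$. For $0\le k\le n$, define

$$\tau_k=\sum_{i\le k<j}b_{ij}(y_j-y_i)+\sum_{i\le k}w'(y_i)^++\sum_{j>k}w'(y_j)^-\ \ge0,$$

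where the superscripts denote positive and negative parts. Then

$$\dot y_k=\kappa_k(\tau_{k-1}-\tau_k).\tag{6}$$

Clip the $y_k$ to $[-a-R,a+R]$. They divide this interval into gaps $\gamma_0,\dots,\gamma_n$, with

$$\sum_k\gamma_k=2a+2R\ge(n+1)R.\tag{7}$$

If $\gamma_k\ge R$, no link crosses that gap. Moreover, the UAVs below it have $y\le a$ and those above it have $y\ge-a$. Hence $\tau_k=0$.

(i) In a convoy, all $\tau_k$ are equal by (6), and one vanishes by (7). Thus all vanish. So no wall force acts and every link is parallel to $e$.

Cut the tube transversally between the ends of a link, and sum (2) over the UAVs behind the cut. The total force of the links crossing the cut is at most $\sum(u_i-c)<\Lambda$. The link is therefore longer than $d_0$. Finally, each fast UAV has a link to a UAV ahead. Following such links leads to a slow UAV.

(ii) Links of $\xi^*$ remain links of $\xi'$, so they remain parallel to $e$. Their lengths are thus linear in $X$. Discard the other, nonnegative terms of $W(\xi')$ and use the strict convexity of $\phi$ on $(d_0,R)$. This gives
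$$\Phi(\xi')-\Phi(\xi^*)\ge-\sum_i\big(F_{i,x}(\xi^*)+u_i-c\big)(X_i'-X_i^*),$$
with the stated equality condition. The fast terms vanish by (2).

(iii) By (6), $\dot\gamma_k\le0$ whenever $\gamma_k\ge R$. So a gap that is once at most $R$ remains at most $R$. Either some gap exceeds $R$ forever or, by (7), all gaps eventually equal $R$. In both cases, some fixed $\tau_k$ eventually vanishes.

We now integrate the ordered equations in turn, as in the analysis of cut-balanced consensus [9]. The $y_j$ are bounded, and the $\kappa_j$ lie between a positive constant and one. Hence (6) shows that $\tau_{j-1}$ is integrable if and only if $\tau_j$ is. All $\tau_j$ are therefore integrable, and the lateral coordinate of each UAV converges.

The slow $X_i$ and $\Phi$ converge by monotonicity. By Lemma 2, the limit set consists of convoys. If $\xi^*$ is a limit point and $\xi'$ is a sufficiently close one, then (5) is an equality. The link lengths agree, so (i) gives $\xi'=\xi^*$. The limit set is connected, so it is a single point. $\square$

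### C. Stability Analysis

One more lemma is needed for the main result of this section.

**Lemma 5.** Let $\xi^*$ be a blocked convoy of $n<M^*$ UAVs. Suppose that $p=2$ or that exactly one UAV is slow. Then $\xi^*$ has an open neighborhood $U$ in the moving frame such that the states whose solutions stay in $U$ forever form a Lebesgue null set.

*Proof.* See Appendix. $\square$

**Theorem 2.** Under Assumption 1, the following hold for (1).

(i) There is no stable roadblock with fewer than $M^*$ UAVs.

(ii) Suppose that the maximum speeds are pairwise distinct or that $p=2$. For almost every initial state, every platoon containing a held UAV has at least $M^*$ members. In particular, if $M<M^*$, then for almost every initial state,
$$x_i(t)=u_it+O(1),\qquad \dot\xi_i(t)\to u_ie,\qquad i=1,\dots,M.$$

*Proof.* (i) Let $\xi^*$ be a blocked convoy with $n<M^*$ members. It has a link, so one of its gaps is zero. By (7), another gap exceeds $R$. Below this gap, replace $y$ by $y+\varepsilon(a+R+y)$. Above it, replace $y$ by $y-\varepsilon(a+R-y)$.

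For small $\varepsilon>0$, all UAVs now have $|y|<a$, and UAVs at different lateral levels are more than $R$ apart. The value of $\Phi$ is unchanged. Next, move one end of a link sideways by a sufficiently small amount. Its links lengthen and no new term of $W$ appears. This gives states arbitrarily close to $\xi^*$ with $X=X^*$ and $\Phi<\Phi(\xi^*)$.

Suppose the solution from such a state stayed in a small closed neighborhood on which (5) holds. By Lemma 4, it would converge to a convoy $\xi'$ there. By monotonicity, $\Phi(\xi')<\Phi(\xi^*)$ and $X_i'\le X_i^*$ for slow $i$. This contradicts (2) and (5).

(ii) We use a countable covering, as in the avoidance of nonisolated saddle points [10]. For each group $S$ with $|S|<M^*$, cover its blocked convoys by countably many neighborhoods from Lemma 5.

Suppose $S$ is a platoon containing a held UAV. By Theorem 1 and Lemma 4, it converges to a blocked convoy. From some integer time on, it is isolated and stays in one of these neighborhoods. At that time, the state lies in one of countably many null sets. The flow map at a fixed time has a locally Lipschitz inverse, so the corresponding initial states form a null set. $\square$

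## V. Roadblock Problem

A stability criterion is given first and then applied to two constructions. The treatment of compressed links follows the usual splitting of a Hessian into stiffness and stress terms in rigidity theory [11].

### A. Stability Criterion

The *free coordinates* $\zeta$ of a group are all the $y_i$ together with the $X_i$ of its fast members.

**Lemma 6.** Let $\xi^*$ be a blocked convoy with $F_{i,x}>0$ for every slow $i$. Suppose that $W$ is $C^2$ near $\xi^*$ and $W_{\zeta\zeta}(\xi^*)$ is positive definite. Then $\xi^*$ is a stable roadblock, and nearby solutions converge exponentially to convoys. If only one UAV is slow, these limits are translates of $\xi^*$, and such a roadblock persists under small changes of all the speeds.

*Proof.* Near $\xi^*$, the slow UAVs are saturated and the fast ones are not. Put $G=\nabla_\zeta\Phi$. Then $\dot\zeta=-KG$, where $K$ is diagonal, positive and continuous. For slow $i$,
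$$\dot X_i=c\left(\frac{g_{i,x}}{|g_i|}-1\right)=O(F_{i,y}^2)=O(|G|^2).$$
Hence $\dot G=-W_{\zeta\zeta}KG+O(|G|^2)$. On a small neighborhood, $V=G^{\rm T}K(\xi^*)G$ therefore satisfies $\dot V\le-\mu V$ for some $\mu>0$.

While the solution stays in this neighborhood, its speed in the moving frame is $O(|G(0)|e^{-\mu t/2})$. Its path length is thus $O(|G(0)|)$. This proves stability and exponential convergence.

If only one UAV is slow, fix its $X$ by translation. The implicit function theorem shows that the zero of $G$ is locally unique and depends continuously on the speeds. The strict hypotheses persist. $\square$

### B. One-Row Roadblock

**Theorem 3.** Let the barriers be as in Proposition 1, and let $M\ge M^*$. There is $\delta_0\in(0,\Lambda)$ with the following property. For every $c>0$ and $0<\delta<\delta_0$, one UAV of maximum speed $c+\delta$ and $M-1$ UAVs of maximum speed $c$ can form a stable roadblock. From an open set of conflict-free initial states, the fast UAV stays behind all the others forever. If $k_2$ and $k_3$ are multiplied by a common factor, $\delta_0$ and $\Lambda$ can be multiplied by that factor.

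*Proof.* It suffices to treat $M=M^*$, since extra slow UAVs can be placed on the centerline, far ahead and far apart. Let $m=M^*-1$. Since $0<2a<mR$, there are angles

$$\frac\pi2>\bar\theta_1>\dots>\bar\theta_m>0,\qquad R\sum_j\cos\bar\theta_j=2a.$$

- First, a convoy is constructed as a chain of UAVs $0,\dots,m$, with UAV $0$ fast. For small $\delta$ and $\beta$, put $\theta_j=\bar\theta_j+\beta$ and $h=\delta/\tan\theta_1$. Define $d_j\le R$ near $R$ and $\bar y\ge a$ near $a$ by
$$f(d_j)=\frac{h}{\cos\theta_j},\qquad w'(\bar y)=h.$$
The function $\sum_jd_j\cos\theta_j-2\bar y$ is continuous in $(\delta,\beta)$. For $\delta=0$, it changes sign at $\beta=0$. So it has a zero $\beta(\delta)$ that tends to $0$ with $\delta$. Use this zero and set
$$y_0=-\bar y,\qquad \xi_j-\xi_{j-1}=d_jn_j,\qquad n_j=(\sin\theta_j,\cos\theta_j).$$
Then $y_m=\bar y$. In the limit $\delta\to0$, nonconsecutive UAVs are at least $\sqrt2R$ apart and the interior UAVs have $|y|<a$. Thus, for small $\delta>0$, only the chain links and the two end wall forces act.

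  All lateral forces cancel. The longitudinal forces are
$$F_{0,x}=-h\tan\theta_1,\qquad F_{j,x}=h(\tan\theta_j-\tan\theta_{j+1}),\qquad F_{m,x}=h\tan\theta_m,\tag{8}$$
where $0<j<m$. The first equals $-\delta$, and all the others are positive. So (2) holds.

- Secondly, the Hessian is examined. For displacements $q_j$, put $\Delta_j=q_j-q_{j-1}$. The second variation of $W$ is
$$\sum_{j=1}^m\Big[\phi''(d_j)(n_j\cdot\Delta_j)^2-\frac{f(d_j)}{d_j}(n_j^\perp\cdot\Delta_j)^2\Big]+w''(\bar y)\big(q_{0,y}^2+q_{m,y}^2\big).\tag{9}$$
Free displacements have $q_{j,x}=0$ for $j\ge1$. Suppose that $q_{0,y}$, $q_{m,y}$ and all $n_j\cdot\Delta_j$ vanish. Going down the chain gives $q_m=\dots=q_1=0$, and the first link gives $q_0=0$. The same argument applies to the limiting angles. So the sum of the squares of these linear forms is positive definite on free displacements, uniformly for small $\delta$.

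  By Proposition 1(iii), $\phi''(d_j)/h$ and $w''(\bar y)/h$ tend to infinity as $\delta\to0$, while $f(d_j)/(d_jh)$ stays bounded. Hence $W_{\zeta\zeta}$ is positive definite for small $\delta$, and Lemma 6 applies.

The chain is conflict-free because $d_j\to R>2r_{\rm s}$ and $\bar y\to a<r_{\rm t}-r_{\rm s}$. It does not depend on $c$, and it is unchanged when $k_2,k_3,\delta$ are scaled together. $\square$

Theorems 2 and 3 give the following answer.

**Corollary 1.** A fleet of $M$ UAVs can form a stable roadblock for some speeds satisfying Assumption 1 if and only if
$$(M-1)(r_{\rm a}+r_{\rm s})>2(r_{\rm t}-r_{\rm a}).$$
For $p=2$, the same inequality is necessary and sufficient for some such speeds to give a held UAV on a set of initial states of positive measure.

**Remark 2.** Saturation is what makes this chain stable. With all coordinates free, it has $2m+1$ degrees of freedom modulo longitudinal translation, while (9) has only $m+2$ positive squares. For $m\ge2$, some nontrivial displacement annihilates them all and makes (9) negative. Saturation removes these buckling motions by freezing the slow $X_i$ to first order.

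### C. Two-Row Roadblock

Theorem 3 uses equal slow speeds. A second row removes this requirement.

**Theorem 4.** Let the barriers be as in Proposition 1, with $p=1$. Put $m=M^*-1$ and suppose that $2a>\frac{\sqrt3}{2}mR$, which holds whenever $2a\ge7R$. Then, for a nonempty open set of speed vectors, $2M^*-1$ UAVs can form a stable roadblock that is exponentially stable up to translation. In particular, the speeds can be pairwise distinct.

*Proof.* If $2a\ge7R$, then $m\ge8$ and $2a/(mR)\ge(m-1)/m\ge7/8>\sqrt3/2$.

Define $\theta\in(0,\pi/6)$ by $\cos\theta=2a/(mR)$. Place a front row at
$$A_j=(jR\sin\theta,\,-a+jR\cos\theta),\qquad 0\le j\le m.$$
Let $B_j$ complete the equilateral triangle behind $A_{j-1}A_j$. This strip has $4m+1$ *elements*: $m$ front edges, $2m$ diagonals, $m-1$ rear edges $B_jB_{j+1}$, and wall contacts at $A_0$ and $A_m$. All other pairs are at least $\sqrt3R$ apart.

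Since $\theta<\pi/6$, each $B_j$ lies laterally strictly between $A_{j-1}$ and $A_j$. Also, $-e$ lies strictly inside the cone spanned by $B_j-A_{j-1}$ and $B_j-A_j$.

Temporarily extend the element forces to both signs by the formulas in Proposition 1(iii), and fix $X(A_m)$. There remain $4m+1$ coordinates. An infinitesimal displacement that preserves all edge lengths is a rigid motion, since successive triangles share an edge. If it also preserves $y(A_0)$ and $y(A_m)$, it is zero, because $X(A_0)\ne X(A_m)$. As $p=1$, every element has positive stiffness. Consequently, the element forces are local coordinates, and the extended Hessian is positive definite near the strip.

Now consider the following $4m+1$ quantities: the wall force at $A_0$, the rear edge forces, the total force vector on each $B_j$, and the total lateral force on each $A_j$. They are also local coordinates. Indeed, suppose their first variations at the strip vanish. Balance at the $B_j$ makes the variations of the diagonal forces vanish. Lateral balance at $A_0,\dots,A_m$ then does the same for all remaining element forces.

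Prescribe these quantities to be $h$, $\varepsilon\nu$, $-\nu e$ and $0$, respectively, where $h,\nu\ge0$ are small. By the cone property, $\varepsilon>0$ can be fixed so that all diagonal forces are positive when $\nu>0$.

Fix a small $h>0$ and first take $\nu=0$. The diagonals and rear edges carry no force, so they have length $R$. Front edge $j$, with direction $(\sin\theta_j,\cos\theta_j)$, carries the force $h/\cos\theta_j$ and has length $d_j<R$. Adding the three triangle angles at $A_j$ gives

$$\theta_{j+1}-\theta_j=\arccos\frac{d_j}{2R}+\arccos\frac{d_{j+1}}{2R}-\frac{2\pi}3>0.$$

By (8), the net force is strictly backward on $A_0,\dots,A_{m-1}$ and strictly forward on $A_m$.

These signs persist for small $\nu>0$, and each $B_j$ is then pushed backward too. Every element is now compressed, so the extended forces agree locally with the true ones. Give $A_m$ any maximum speed $c>0$, and give each other UAV the maximum speed $c-F_{i,x}>c$. Assumption 1 holds since the forces are small. Then (2) holds with exactly one slow UAV, and Lemma 6 completes the proof. $\square$

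## VI. Examples

The simulation in [1] uses $r_{\rm t}=150$ m, $r_{\rm a}=30$ m and $r_{\rm s}=20$ m. Thus $2a=240$ m, $R=50$ m and $M^*=6$. Under Assumption 1, five UAVs with distinct speeds sort themselves by speed from almost every initial state. Six UAVs with suitable speeds can form a stable roadblock. Since $240>125\sqrt3$, eleven can do so with pairwise distinct speeds.

The first flight experiment in [1] has $2a=0.9$ m and $R=0.56$ m, so $M^*=3$. In a long tube of that width, two slow UAVs can hold a slightly faster one. These examples use only the geometry of [1], and no roadblock is asserted for the particular speeds and gains used there.

## VII. Conclusions

In a straight tube with small barrier parameters, the cruise dynamics of the virtual tube controller always produce platoons. The least number of UAVs that can form a stable roadblock is exactly $M^*$, the number needed to join the two wall layers by a chain of links. Below this number, overtaking occurs from almost every initial state if the speeds are distinct or the bump is quartic.

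Two points remain open. For the cubic bump with repeated speeds, small blocked convoys are proved unstable, but their basins are not claimed to be null. For distinct speeds in the tubes of Theorem 4, the least size of a stable roadblock is only located between $M^*$ and $2M^*-1$.

## VIII. Appendix

### A. Proof of Proposition 1

The derivative of the bump with respect to $\chi$ is $-(p+1)(p+2)\chi(1-\chi)^p$. So the bump is nonincreasing and has a Lipschitz derivative.

Let $P(d)$ be the denominator of $\phi$. It is convex, with $P(0)=0$ and $P'\ge\epsilon_{\rm m}$. Hence $P'\ge P/d$, and on $(0,R)$,

$$f\ge\frac{k_2\sigma P'}{P^2}\ge\frac{k_2\sigma}{d\,P}>0.$$

The last expression is nonincreasing in $d$. Its value at $d_0$ tends to infinity as $\epsilon_{\rm m},\epsilon_{\rm s}\to0$. Near zero, $\phi=k_2/(\epsilon_{\rm m}d)$.

For $y>0$, put $q=(r_{\rm t}-r_{\rm s})/(y+\epsilon_{\rm t})$. Then $y\,s(q)\le yq<r_{\rm t}-r_{\rm s}$. Since $s(q)\ge qs'(q)$, the derivative of $y\,s(q)$ is at least $s(q)\epsilon_{\rm t}/(y+\epsilon_{\rm t})>0$. The denominator of $w$ is thus positive with negative derivative. This proves (i) and the bound in (ii).

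On $(d_0,R)$, $\phi$ is a positive multiple of

$$(1-\chi)^{p+1}\Big(p+1+\frac{1-(p+1)\eta}{\chi+\eta}\Big),\qquad \eta=\frac{2r_{\rm s}\epsilon_{\rm m}}{(1+\epsilon_{\rm m})(r_{\rm a}-r_{\rm s})}.$$

For small $\eta$, both factors are positive and decreasing, with positive second derivatives. So $\phi''>0$.

Finally, near $R$ and $a$ the denominators are positive affine functions, and the numerators vanish to order exactly $p+1$. This gives (iii). $\square$

### B. Proof of Lemma 3

Call a decrease of $X_i$ a *retreat*. We use induction on $n=|S|$, with $c$ fixed. The case $n=1$ is (4). Let $D'$ bound the retreats in smaller isolated groups, and put

$$\ell_k=4(D'+R)(2n+2)^{n-k},\qquad \Gamma=(n+1)\ell_1.$$

*Claim.* Consider a time interval throughout which some member of $S$ has $X\le\alpha$. If some member has $X\ge\alpha+\Gamma$ at its start, then no member retreats by more than $nD'$ over the interval.

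At the start, $(\alpha,\alpha+\Gamma)$ contains an empty open interval of length $\ell_1$ with at least one member ahead of it. In general, suppose that stage $k$ starts with an empty interval $J\subset(\alpha,\infty)$ of length $\ell_k$ and at least $k$ members ahead. End the stage when a member of the rear group reaches the midpoint of $J$.

Both groups are nonempty. While they are isolated, the front group retreats by at most $D'$, so their separation is at least $\ell_k/2-D'>R$. By continuity, they remain isolated throughout the stage. Every member therefore retreats by at most $D'$ during it.

At the end of the stage, the rear half of $J$ contains an empty interval of length $\ell_{k+1}$ with at least $k+1$ members ahead. Since the rear group is never empty, there are at most $n-1$ stages. This proves the claim.

The argument uses only continuity and the bound $D'$ for isolated subgroups. Both are invariant under $X_i(t)\mapsto-X_i(-t)$. So the same conclusion holds if some member has $X\ge\beta$ throughout the interval and some member has $X\le\beta-\Gamma$ at its end.

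Now let $X_i(t_0)=0$ and $X_i(t_1)=-B$. Put $b=nD'+1$ and suppose $B>2b$. Let $t'$ be the first time that $X_i=-b$, and let $t''>t'$ be the last time that $X_i=-B+b$. The UAV retreats by $b>nD'$ on both $[t_0,t']$ and $[t'',t_1]$. The two forms of the claim give

$$\min_SX(t')>-b-\Gamma,\qquad \max_SX(t'')<-B+b+\Gamma.$$

Applying (4) on $[t',t'']$ yields $B<2b+2\Gamma+D_0$. This completes the induction. $\square$

### C. Proof of Lemma 5

The vector field need not be differentiable, so a direct cone argument is used. Let $U$ be a small ball about $\xi^*$, and let $\Delta$ denote the difference between two solutions that stay in $U$. Here $o(1)$ denotes a factor that can be made uniformly small by shrinking $U$.

Suppose that, in some bounded coordinates, a quadratic form $Q$ is positive in some direction and satisfies

$$\frac{d}{dt}Q(\Delta)\ge\lambda Q(\Delta)\quad\text{whenever }Q(\Delta)>0,\tag{10}$$

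with $\lambda>0$. Boundedness then forces $Q(\Delta(0))\le0$. So the Borel set of states that stay in $U$ meets each line in that direction at most once. It is null by Fubini's theorem.

Let $K={\rm diag}(\kappa_i)$, and let $L$ be the graph Laplacian with weights $b_{ij}=f(d_{ij})/d_{ij}$. Stars denote values at $\xi^*$. Lateral vectors are given the inner product $\langle z,z'\rangle=z^{\rm T}(K^*)^{-1}z'$. For this inner product, $K^*L^*$ is self-adjoint and positive semidefinite. It is nonzero because $\xi^*$ has a link.

*Case 1: $p=2$.* Now $W$ is $C^2$ near $\xi^*$. By Lemma 4(i),

$$\Delta F_x=-H\Delta X+o(|\Delta|),\qquad \Delta F_y=L^*\Delta y+o(|\Delta|),$$

where $H$ is the positive semidefinite Laplacian with weights $\phi''(d_{ij}^*)$.

In $U$, one has $\dot x_i=\min\{g_{i,x},\,u_ig_{i,x}/|g_i|\}$, and the second entry has zero gradient at $\xi^*$. A difference of two minima is a convex combination of the differences of their entries. Also, $\kappa_i$ is Lipschitz and $F_y(\xi^*)=0$. Therefore

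$$\frac{d}{dt}\Delta X=-\Theta(t)H\Delta X+o(|\Delta|),\qquad \frac{d}{dt}\Delta y=K^*L^*\Delta y+o(|\Delta|),$$

where $\Theta(t)$ is diagonal with entries in $[0,1]$.

Let $\lambda$ be the least positive eigenvalue of $K^*L^*$. Split $\Delta y=\eta_++\eta_0$ along its range and kernel, and put $N^2=\Delta X^{\rm T}(H+\lambda I)\Delta X$. Applying $-2(v^2+\lambda xv)\le\lambda^2x^2/2$ to each component gives

$$\frac{d}{dt}N^2\le\frac\lambda2N^2+o(|\Delta|^2).$$

Take $Q=|\eta_+|^2-|\eta_0|^2-N^2$. When $Q>0$, one has $|\Delta|=O(|\eta_+|)$, and so $\dot Q\ge(3\lambda/2-o(1))|\eta_+|^2$. This gives (10).

*Case 2: only UAV $1$ is slow.* By Lemma 4, the link graph of $\xi^*$ is connected. Each solution staying in $U$ converges to a convoy lying at a single lateral level $\bar y\in[-a,a]$.

If $|\bar y|<a$, no wall force acts from some integer time on. After that time, $\max y_i$ is nondecreasing and $\min y_i$ is nonincreasing. Both tend to $\bar y$, so all $y_i$ are already equal at that time. Such initial states form a null set.

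By symmetry, it remains to treat $\bar y=a$. For small $U$, this requires $\xi^*$ to lie at level $a$. The lower wall is inactive, so $\min y_i$ is nonincreasing. Hence $z_i=y_i-a\ge0$ at all times, and

$$\dot z=Az,\qquad A=K\big(L-{\rm diag}(w'(a+z_i)/z_i)\big).$$

By Proposition 1(iii), $A$ extends to a Lipschitz function on $z\ge0$, and $A^*=K^*(L^*-\omega I)$ with $\omega\ge0$. This matrix is self-adjoint and irreducible, with nonpositive off-diagonal entries. By the Perron–Frobenius theorem, its least eigenvalue $\lambda_1$ is simple and has a positive unit eigenvector $\psi$. Testing with a constant vector gives $\lambda_1\le0$. Let $\lambda>0$ be the gap to the next eigenvalue.

The set $z=0$ is invariant and null. Elsewhere write $z=\rho(\psi+\eta)$ with $\eta\perp\psi$. Since $z\ge0$ and $\psi>0$, one has $\rho>0$ and $\eta$ is uniformly bounded. With $E=A-A^*$,

$$\dot\rho=\lambda_1\rho+\rho\langle E(\psi+\eta),\psi\rangle,$$

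$$\dot\eta=(A^*-\lambda_1I)\eta+E(\psi+\eta)-\langle E(\psi+\eta),\psi\rangle(\psi+\eta).$$

Put $r_i=X_i-X_1$, $\Delta=(\Delta r,\Delta\rho,\Delta\eta)$ and $N^2=|\Delta r|^2+|\Delta\rho|^2$. Since $\rho=o(1)$, one has $|\Delta E|\le O(N)+o(|\Delta\eta|)$.

The function $f$ is Lipschitz and nonincreasing on $(d_0,\infty)$, and all separations at $\xi^*$ are parallel to $e$. Hence $\Delta F_x=-H(t)\Delta r+o(|\Delta|)$, where $H(t)$ is a Laplacian with nonnegative weights. The fast UAVs are unsaturated. UAV $1$ is strictly saturated, since $F_{1,x}(\xi^*)=\sum(u_i-c)>0$, so $\dot X_1$ has zero gradient at $\xi^*$. Together with $E=o(1)$, these facts give

$$\frac{d}{dt}N^2\le o(|\Delta|^2),\qquad \frac{d}{dt}|\Delta\eta|^2\ge2\lambda|\Delta\eta|^2-CN|\Delta\eta|-o(|\Delta|^2),$$

where $C>0$ does not grow as $U$ shrinks.

Take $Q=|\Delta\eta|^2-(2C/\lambda)^2N^2$. When $Q>0$, one has $\dot Q\ge(3\lambda/2-o(1))|\Delta\eta|^2$, which gives (10). The change of coordinates is a diffeomorphism on $\rho>0$, so it preserves null sets. $\square$

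## References

[1] Q. Quan, R. Fu, M. Li, D. Wei, Y. Gao and K.-Y. Cai, "Practical distributed control for VTOL UAVs to pass a virtual tube," arXiv:2101.07578.

[2] Q. Quan, Y. Gao and C. Bai, "Distributed control for a robotic swarm to pass through a curve virtual tube," arXiv:2112.01006.

[3] Y. Gao, C. Bai and Q. Quan, "Distributed control for a multi-agent system to pass through a connected quadrangle virtual tube," arXiv:2207.06666.

[4] Y. Zhang, S. Lv, K. Liu, Q. Liang, Q. Quan and Z. She, "Navigating robot swarm through a virtual tube with flow-adaptive distribution control," arXiv:2501.11938.

[5] J. Krug and P. A. Ferrari, "Phase transitions in driven diffusive systems with random rates," *J. Phys. A*, vol. 29, 1996.

[6] B. Khelfa, R. Korbmacher, A. Schadschneider and A. Tordeux, "Heterogeneity-induced lane and band formation in self-driven particle systems," arXiv:2110.05874.

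[7] K. To, P.-Y. Lai and H. K. Pak, "Jamming of granular flow in a two-dimensional hopper," *Phys. Rev. Lett.*, vol. 86, 2001.

[8] S. Zhao, D. V. Dimarogonas, Z. Sun and D. Bauso, "A general approach to coordination control of mobile agents with motion constraints," *IEEE Trans. Autom. Control*, vol. 63, no. 5, 2018.

[9] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Autom. Control*, vol. 58, no. 1, 2013.

[10] I. Panageas and G. Piliouras, "Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions," *Proc. ITCS*, 2017.

[11] R. Connelly and W. Whiteley, "Second-order rigidity and prestress stability for tensegrity frameworks," *SIAM J. Discrete Math.*, vol. 9, no. 3, 1996.
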